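\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Example}[Theorem]{Example}
\newtheorem{Algorithm}[Theorem]{Algorithm}
\newcommand{\M}{\mathcal M}
\newcommand{\T}{\mathcal T}
\newcommand{\R}{\mathbb R}
\newcommand{\B}{\mathbb B}
\DeclareMathOperator{\fix}{Fix}
\DeclareMathOperator{\prox}{Prox}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator*{\amin}{argmin}

\title{Inertial Mann and Douglas-Rachford Methods on Hadamard Manifolds:\\
Global Convergence on Symmetric Spaces and Cycles in General}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the inertial Mann method for nonexpansive operators on Hadamard manifolds, which contains the inertial Douglas-Rachford method. The main theorem of Sahu, Sharma and Gautam asserts convergence on every Hadamard manifold when the inertia stays below a bound that depends only on the relaxation parameter. We show that no such bound exists: for all constant parameters in $(0,1)$, the method cycles for a strict contraction of a smooth Hadamard surface.

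We prove that such a bound does exist on every symmetric Hadamard manifold, including hyperbolic spaces, positive definite matrices and their products. It is independent of the curvature, the dimension and the initial points. For relaxation parameters at least $1/2$, it is at least $97\%$ of the optimal Euclidean bound, and from $0.53$ on it exceeds the bound asserted earlier. The whole Euclidean range is admissible once the initial residual and step are small relative to the curvature. We also obtain the rate $o(1/\sqrt n)$ for the residual of the last iterate, in place of the best one.
\end{abstract}

\noindent\textbf{Keywords:} Inertial methods, Fixed point methods, Douglas-Rachford methods, Symmetric spaces, Last-iterate rates

\section{Introduction}

The Douglas-Rachford algorithm \cite{DR,LM} minimizes a sum of two convex functions by using their proximal operators one at a time. Bergmann et al.\ \cite{BPS} carried it over to the problem
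\begin{equation}\label{problem}
\min_{x\in\M} f(x)+g(x),
\end{equation}
where $f$ and $g$ are proper, geodesically convex and lower semicontinuous on a Hadamard manifold $\M$. Their applications concern images with values in symmetric Hadamard manifolds, such as hyperbolic spaces and positive definite matrices. Their algorithm is the Mann iteration for a composition of two reflections, and so its analysis is a question about fixed points.

A common way to speed up the Mann iteration of a nonexpansive operator $T$ is to add inertia. In a Hilbert space this gives
\begin{equation}\label{hilbert}
y_n=x_n+\theta_n(x_n-x_{n-1}),\qquad x_{n+1}=(1-\alpha_n)y_n+\alpha_nTy_n .
\end{equation}
Following Alvarez and Attouch \cite{AA}, Maing\'e \cite{Mainge} proved weak convergence when $\sum\theta_n\|x_n-x_{n-1}\|^2<\infty$. Conditions on the parameters alone were given by Bo\c t et al.\ \cite{BCH} and Sahu \cite{Sahu}. For $\alpha_n\to\alpha$ and $\theta_n\uparrow\theta$, the condition of Maul\'en et al.\ \cite{MFP} reads
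\begin{equation}\label{euclid}
\alpha(1-\theta+2\theta^2)<(1-\theta)^2 .
\end{equation}

Khammahawong et al.\ \cite{KCK} formulated \eqref{hilbert} on Hadamard manifolds by means of the exponential map. Sahu, Sharma and Gautam \cite[Theorem 18]{SSG} assert that this method converges on every Hadamard manifold if $\{\theta_n\}$ is nondecreasing and
\begin{equation}\label{ssg}
0<a\le\alpha_n\le b<1,\qquad \sup_n\theta_n<\frac{1-b}{\max\{2-b,\,1+b\}}.
\end{equation}
They also assert that $\min_{i\le n}d(x_i,Tx_i)=o(1/\sqrt n)$ when $x_0=x_1$ \cite[Theorem 21]{SSG}. Both proofs rely on the extrapolation inequality \cite[Proposition 9]{SSG}
\begin{equation}\label{false}
d^2\bigl(\exp_x(-\theta\exp_x^{-1}y),v\bigr)\le(1+\theta)d^2(x,v)-\theta d^2(y,v)+\theta(1+\theta)d^2(x,y),
\end{equation}
which has since been used, together with a summability hypothesis, by Despr\'es and Pischke \cite{DP}. However, nonpositive curvature gives the reverse of \eqref{false}; see Proposition \ref{basic}(i). The reverse inequality is strict for $\theta>0$ and any three non-collinear points of the hyperbolic plane. The argument of \cite{SSG} therefore applies only to flat manifolds. Negative curvature is known to obstruct acceleration \cite{CB}, and we know of no valid proof of global convergence for general nonexpansive operators with a fixed positive inertia, even on the hyperbolic plane.

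This paper corrects and strengthens the theorems of \cite{SSG} as follows.
\begin{itemize}
\item[(i)] On every symmetric Hadamard manifold, the unmodified method converges from all initial points under an explicit condition on the parameters alone (Theorem \ref{main}(a)). For $\alpha\ge1/2$, the admissible inertia is at least $97\%$ of the Euclidean optimum. For $\alpha\ge0.53$, it is larger than in \eqref{ssg}.
\item[(ii)] The whole range \eqref{euclid}, which contains that of \eqref{ssg}, is admissible if $d(x_0,x_1)$ and $d(x_1,Tx_1)$ are small relative to a lower curvature bound. The distance to the fixed points is unrestricted. This holds on symmetric spaces, and on all Hadamard manifolds with such a bound if $\fix(T)$ is bounded (Theorem \ref{main}(b)).
\item[(iii)] In the range \eqref{euclid}, on any Hadamard manifold, every convergent orbit satisfies $d(x_n,Tx_n)=o(1/\sqrt n)$ (Theorem \ref{rate}).
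\item[(iv)] Neither the symmetry in (i) nor the smallness in (ii) can be dropped, however small the inertia is. In particular, Theorems 18 and 21 of \cite{SSG} are false as stated (Theorem \ref{cycle}).
\end{itemize}
In (i)--(iii) we assume that $\{\alpha_n\}$ has bounded variation, which \cite{SSG} does not. Constant and monotone sequences are covered.

The usual proofs begin with the distance to a fixed point, whose Hessian is unbounded in negative curvature. We begin instead with an energy built from the distances between neighbouring iterates. Geodesic symmetry and a four-point inequality make this energy decrease. The distance to a fixed point is brought in only afterwards.

\section{Preliminaries}

Throughout, $\M$ is a finite-dimensional Hadamard manifold and ``curvature'' means sectional curvature. We write $\B(x,r)$ for a closed ball and put $\gamma(x,y;t)=\exp_x(t\exp_x^{-1}y)$. An operator $T\colon\M\to\M$ is nonexpansive if it is $1$-Lipschitz, and $\fix(T)$ is its set of fixed points.

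We call $\M$ \emph{symmetric} if $\exp_xU\mapsto\exp_x(-U)$ is an isometry for every $x\in\M$. Such a manifold is homogeneous, so its curvature is bounded below. For background, see \cite{Bacak,BH,Helgason,Sakai}.

\begin{Proposition}[\cite{Bacak,BH}]\label{basic}
Let $x,y,x',y',v\in\M$, $U,V\in\T_x\M$ and $t,t'\in[0,1]$. Then:
\begin{enumerate}
\item[(i)] $d^2(\gamma(x,y;t),v)\le(1-t)d^2(x,v)+td^2(y,v)-t(1-t)d^2(x,y)$.
\item[(ii)] $d(\gamma(x,y;t),\gamma(x',y';t))\le(1-t)d(x,x')+td(y,y')$.
\item[(iii)] $\|U-V\|\le d(\exp_xU,\exp_xV)$.
\item[(iv)] If $\bar U,\bar V\in\R^2$ satisfy $\|\bar U\|=\|U\|$, $\|\bar V\|=\|V\|$ and $\|\bar U-\bar V\|=d(\exp_xU,\exp_xV)$, then $d(\exp_xtU,\exp_xt'V)\le\|t\bar U-t'\bar V\|$.
\end{enumerate}
\end{Proposition}

Three applications of (i) to the squared distance between points of two geodesics give the weighted four-point inequality (cf.\ \cite{Sturm}). For points $p_i,q_j$ and positive weights with $a_1+a_2=b_1+b_2$, it states that
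\begin{equation}\label{four}
\sum_{i,j=1}^2a_ib_j\,d^2(p_i,q_j)-a_1a_2\,d^2(p_1,p_2)-b_1b_2\,d^2(q_1,q_2)\ge0 .
\end{equation}
In a Euclidean space, the left side equals $\|a_1p_1+a_2p_2-b_1q_1-b_2q_2\|^2$, for weights of any sign.

For short vectors, the error in (iii) is controlled by the area $\|U\wedge V\|$ that they span.

\begin{Proposition}\label{wedge}
Suppose that the curvature is at least $-\kappa$ on $\B(x,r)$, where $0\le\kappa r^2\le1$. If $U,V\in\T_x\M$ have norm at most $r$, then
\[
0\le d^2(\exp_xU,\exp_xV)-\|U-V\|^2\le\kappa\|U\wedge V\|^2 .
\]
\end{Proposition}
\noindent(See Appendix \ref{appA} for the proof.)

\medskip
Given $v\in\M$, let $Q_x$ be the Hessian of $\frac12d^2(\cdot,v)$ at $x$, viewed as a quadratic form. If the curvature is at least $-\kappa$ along the geodesic from $v$ to $x$, the Hessian comparison theorem \cite{Sakai} and the bound $t\coth t\le1+t$ give
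\begin{equation}\label{hess}
\|U\|^2\le Q_x(U)\le\bigl(1+\sqrt\kappa\,d(x,v)\bigr)\|U\|^2 .
\end{equation}
With $\sigma(t)=\exp_xtU$, we denote the Taylor remainder of $d^2(\cdot,v)$ by
\begin{equation}\label{taylor}
D_x(U)=d^2(\exp_xU,v)-d^2(x,v)+2\langle\exp_x^{-1}v,U\rangle
=2\int_0^1(1-t)\,Q_{\sigma(t)}(\sigma'(t))\,dt .
\end{equation}

\begin{Proposition}\label{harnack}
If $\M$ is symmetric, there is a constant $C_\M$ such that, for all $x,v\in\M$ and $U\in\T_x\M$,
\[
e^{-C_\M\|U\|}Q_x(U)\le D_x(U)\le e^{C_\M\|U\|}Q_x(U).
\]
\end{Proposition}
\noindent(See Appendix \ref{appB} for the proof.)

\medskip
Closely related bounds on the third derivative of the squared distance are due to Hirai et al.\ \cite{HNW}, who proved its self-concordance. What matters for us is that the exponent above does not depend on $d(x,v)$.

\section{Inertial Mann and Douglas-Rachford Algorithms on Hadamard Manifolds}

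In this section $T\colon\M\to\M$ is nonexpansive and $\fix(T)\ne\emptyset$. We analyze the method of \cite{KCK,SSG}.

\begin{Algorithm}\label{alg}
Let $\{\alpha_n\}\subset(0,1)$ and $\{\theta_n\}\subset[0,1)$.\\
\textbf{Initialization:} Take $x_0,x_1\in\M$.\\
\textbf{Iterative step:} For $n\ge1$, set
\[
y_n=\exp_{x_n}(-\theta_n\exp_{x_n}^{-1}x_{n-1}),\qquad x_{n+1}=\gamma(y_n,Ty_n;\alpha_n).
\]
\end{Algorithm}

For $\alpha,\theta\in(0,1)$, put $\epsilon=(1-\alpha)/\alpha$ and
\begin{align*}
\mu(\alpha,\theta)&=\epsilon(1-\theta)^2-\theta(1+\theta),\\
\Gamma(\alpha,\theta)&=\frac{\alpha\theta^3}{1-\theta}
+\max\{\epsilon-1,0\}\,\frac{\theta^2\bigl((1-\theta)^2-\alpha\theta^2\bigr)}{(1-\theta)(1-2\theta)}\qquad(\theta<1/2).
\end{align*}
We use the following conditions:
\begin{enumerate}
\item[(A1)] $\{\theta_n\}$ is nondecreasing, with limit $\theta\in(0,1)$;
\item[(A2)] $\sum|\alpha_{n+1}-\alpha_n|<\infty$, and $\{\alpha_n\}$ has limit $\alpha\in(0,1)$;
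\item[(A3)] $\mu(\alpha,\theta)>0$;
\item[(A4)] $\theta<1/2$ and $\mu(\alpha,\theta)>\Gamma(\alpha,\theta)$.
\end{enumerate}

\begin{Remark}
Condition (A3) is \eqref{euclid}, and it follows from (A4). It also follows from \eqref{ssg}, because $\mu\ge\epsilon-\theta(1+\epsilon+\max\{1,\epsilon\})$. Table \ref{table} compares the three conditions.

Let $\alpha\ge1/2$, so that $\Gamma=\alpha\theta^3/(1-\theta)$. Then $\mu-\Gamma$ decreases in $\theta$. At the bound $t=(1-\alpha)/(1+\alpha)$ of \eqref{ssg}, it equals $t(1-2t-4t^2)/(1+t)$. Hence (A4) allows more inertia than \eqref{ssg} when $\alpha>5-2\sqrt5\approx0.528$.

Still for $\alpha\ge1/2$, let $h\in(0,1/3]$ be the zero of $\mu(\alpha,\cdot)$, and let $\theta\le0.97h$. Since $\mu$ is concave in $\theta$, we have $\mu\ge0.03\,\epsilon$. On the other hand,
\[
\frac\Gamma\epsilon\le\frac{\alpha h^3}{\epsilon(1-h)}=\frac{h^2(1-h)^3}{1+h^2+2h^3}\le\frac{h^2(1-h)^3}{1+h^2}\le\frac4{135}<0.03 .
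\]
Thus (A4) holds for all $\theta\le0.97h$.
\end{Remark}

\begin{table}[ht]
\centering
\caption{Supremum of the admissible $\theta$ for constant $\alpha$, rounded to three decimals}\label{table}
\begin{tabular}{lccccc}
\hline
$\alpha$&0.25&0.5&0.6&0.75&0.9\\
\hline
Condition \eqref{ssg}&0.429&0.333&0.250&0.143&0.053\\
Condition (A4)&0.375&0.325&0.269&0.183&0.085\\
Condition (A3)&0.500&0.333&0.275&0.186&0.086\\
\hline
\end{tabular}
\end{table}

We fix some notation for Algorithm \ref{alg}. Put $\epsilon_n=(1-\alpha_n)/\alpha_n$ and
\[
A_n=-\exp_{x_n}^{-1}x_{n-1},\qquad B_n=-\exp_{x_n}^{-1}y_{n-1},\qquad s_n=\|A_n\|,\qquad e_n=\|B_n\|.
\]
Then $y_n=\exp_{x_n}(\theta_nA_n)$ and $Ty_{n-1}=\exp_{x_n}(\epsilon_{n-1}B_n)$. The triangle inequality and nonexpansivity give
\begin{gather}
|s_n-\theta_{n-1}s_{n-1}|\le e_n\le s_n+\theta_{n-1}s_{n-1},\label{tri}\\
d(x_{n+1},Tx_{n+1})\le d(y_n,Ty_n)=e_{n+1}/\alpha_n\le d(x_n,Tx_n)+2s_n.\label{res}
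\end{gather}
For $v\in\fix(T)$, put $\phi_n=d^2(x_n,v)$ and
\[
H_n=D_{x_n}(\theta_nA_n)+\theta_nD_{x_n}(-A_n),\qquad
G_n=(1-\alpha_{n-1})D_{x_n}(-B_n)+\alpha_{n-1}D_{x_n}(\epsilon_{n-1}B_n).
\]
In both sums the linear terms of \eqref{taylor} cancel. Therefore
\begin{equation}\label{balance}
\begin{aligned}
\phi_{n+1}+G_{n+1}&=(1-\alpha_n)d^2(y_n,v)+\alpha_nd^2(Ty_n,v)\\
&\le d^2(y_n,v)=\phi_n+\theta_n(\phi_n-\phi_{n-1})+H_n .
\end{aligned}
\end{equation}

Near a fixed point, \eqref{false} is almost true and the Hilbert space argument of \cite{AA,MFP,Sahu} still works.

\begin{Proposition}\label{local}
Assume (A1), $0<a\le\alpha_n\le b<1$ and $\mu(b,\theta)>0$.
\begin{enumerate}
\item[(i)] For every $v\in\fix(T)$ and $\rho>0$ there is $\rho'>0$ such that any orbit with $x_{N-1},x_N\in\B(v,\rho')$ for some $N\ge1$ stays in $\B(v,\rho)$ for $n\ge N$ and satisfies $\sum_{n\ge N}s_n^2\le\rho^2$.
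\item[(ii)] If $\{x_n\}$ is bounded and $s_n\to0$, then $\{x_n\}$ converges to a fixed point and $\sum s_n^2<\infty$.
\end{enumerate}
\end{Proposition}

\begin{proof}
(i) In this proof let $\epsilon=(1-b)/b$. Choose $\zeta>1$ with $\nu=\epsilon(1-\theta)^2-\zeta\theta(1+\theta)>0$. By \eqref{hess}, after decreasing $\rho$ we may assume that $Q_x\le\zeta\|\cdot\|^2$ on $\B(v,3\rho)$.

Suppose that $x_{n-1},x_n\in\B(v,\rho)$. Then $H_n\le\zeta\theta(1+\theta)s_n^2$. Since $s_{n+1}\le\theta s_n+e_{n+1}$, convexity of the square gives
\[
G_{n+1}\ge\epsilon e_{n+1}^2\ge\epsilon(1-\theta)(s_{n+1}^2-\theta s_n^2).
\]
By \eqref{balance} and (A1), the numbers $\psi_n=\phi_n-\theta_n\phi_{n-1}+\epsilon(1-\theta)s_n^2$ then satisfy $\psi_{n+1}\le\psi_n-\nu s_n^2$.

Put $K=(1+4\epsilon)/(1-\theta)$ and choose $\rho'$ with $K\rho'^2\le\min\{1,\nu\}\rho^2$. Then $\psi_N\le(1-\theta)K\rho'^2$. By induction, $\phi_{n+1}\le\theta\phi_n+\psi_N\le K\rho'^2$ for all $n\ge N$. Summation gives $\nu\sum_{n\ge N}s_n^2\le\psi_N+\theta K\rho'^2\le\nu\rho^2$.

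(ii) By \eqref{tri} and \eqref{res}, $d(x_n,Tx_n)\to0$. So a subsequence of $(x_{n-1},x_n)$ converges to $(v,v)$ for some $v\in\fix(T)$. Apply (i) with arbitrarily small $\rho$.
\end{proof}

Under (A1)--(A3), Proposition \ref{local} applies to a tail of the orbit. It remains to prove that the steps vanish and that the orbit is bounded. For $n\ge2$ with $\theta_{n-1}>0$, define
\begin{align*}
W_n&=\frac{e_n^2-(1-\theta_{n-1})(s_n^2-\theta_{n-1}s_{n-1}^2)}{\theta_{n-1}},\\
E_n&=s_n^2-\theta_{n-1}s_{n-1}^2+\epsilon_{n-1}(1-\theta_{n-1})W_n .
\end{align*}
In a Euclidean space, $W_n=\|x_n-2x_{n-1}+x_{n-2}\|^2$, and $E_n$ is the energy of \cite{MFP} with $x_n-v$ replaced by $x_n-x_{n-1}$. In general, \eqref{tri} gives
\begin{equation}\label{Wbounds}
(s_n-s_{n-1})^2\le W_n\le(s_n+s_{n-1})^2 .
\end{equation}
Choose $\bar A_n,\bar B_n\in\R^2$ of norms $s_n,e_n$ with $\|\bar A_n-\bar B_n\|=d(x_{n-1},y_{n-1})=\theta_{n-1}s_{n-1}$. Proposition \ref{basic}(iii) and the identity
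\begin{equation}\label{convexid}
\|X-(1-t)Y\|^2=t\|X\|^2+(1-t)\|X-Y\|^2-t(1-t)\|Y\|^2
\end{equation}
show that
\begin{equation}\label{aligned}
\|B_n-(1-\theta_{n-1})A_n\|^2\le\|\bar B_n-(1-\theta_{n-1})\bar A_n\|^2=\theta_{n-1}^2W_n .
\end{equation}

The next lemma is our main estimate.

\begin{Lemma}\label{step}
Let $n\ge2$, and suppose that $(\alpha_{n-1},\theta_{n-1})=(\alpha_n,\theta_n)=(\alpha,\theta)\in(0,1)^2$ with $\mu=\mu(\alpha,\theta)>0$.
\begin{enumerate}
\item[(a)] If $\M$ is symmetric and $\theta<1/2$, then $E_{n+1}\le E_n-(\mu-\Gamma(\alpha,\theta))W_n$.
\item[(b)] Put $r=(4+\epsilon)(s_n+s_{n-1})$. If the curvature is at least $-\kappa$ on $\B(x_n,r)$ and $0\le\kappa r^2\le1$, then
\[
E_{n+1}\le E_n-\mu W_n+C\kappa r^2(W_n+W_{n+1}),
\]
where $C$ is a continuous function of $(\alpha,\theta)$ alone.
\end{enumerate}
\end{Lemma}

\begin{proof}
We drop the index of $A_n,B_n,\bar A_n,\bar B_n$ and write $z=Ty_{n-1}$. Put
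\[
k=\frac{1-2\theta}{\theta^2},\qquad m=\frac1{\theta\epsilon},\qquad l=1+k-m,\qquad
L=\theta\epsilon l=\frac{\epsilon(1-\theta)^2}\theta-1 .
\]
Note that $L=\theta+\mu/\theta$, so $l>0$. Let $S$ be the left side of \eqref{four} for the points $x_{n+1},y_n$ with weights $1,k$ and the points $z,x_n$ with weights $m,l$:
\[
S=m\,d^2(x_{n+1},z)+l s_{n+1}^2+km\,d^2(y_n,z)+kl\theta^2s_n^2-ke_{n+1}^2-ml\epsilon^2e_n^2 .
\]
By Proposition \ref{basic}(i) and $d(Ty_n,z)\le d(y_n,y_{n-1})$,
\[
d^2(x_{n+1},z)\le(1-\alpha)d^2(y_n,z)+\alpha d^2(y_n,y_{n-1})-\epsilon e_{n+1}^2 .
\]
Insert this in $\theta\epsilon S$ and use $E_{n+1}=\frac{\epsilon(1-\theta)}\theta e_{n+1}^2-L(s_{n+1}^2-\theta s_n^2)$. We obtain
\begin{equation}\label{pre}
E_{n+1}+\theta\epsilon S\le(1+k-\alpha)d^2(y_n,z)+\alpha d^2(y_n,y_{n-1})+(1-\theta)Ls_n^2-\frac{\epsilon L}\theta e_n^2 .
\end{equation}
We compare the two distances on the right with their Euclidean counterparts by setting
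\[
\Delta_1=d^2(y_n,z)-\|\theta\bar A-\epsilon\bar B\|^2,\qquad
\Delta_2=d^2(y_n,y_{n-1})-\|\theta\bar A+\bar B\|^2 .
\]
Since $\alpha(1+\epsilon)=1$,
\begin{multline*}
(1+k-\alpha)\|\theta\bar A-\epsilon\bar B\|^2+\alpha\|\theta\bar A+\bar B\|^2\\
=(1-\theta)^2s_n^2+\bigl((1+k)\epsilon^2+1-\epsilon\bigr)e_n^2-2(L+1-\theta)\langle\bar A,\bar B\rangle ,
\end{multline*}
where $2\langle\bar A,\bar B\rangle=s_n^2+e_n^2-\theta^2s_{n-1}^2$. So the right side of \eqref{pre}, with the Euclidean counterparts substituted, equals
\[
\bigl(1+\theta+\epsilon(1-\theta)\bigr)e_n^2-\theta(L+1-\theta)(s_n^2-\theta s_{n-1}^2)=E_n-\mu W_n .
\]
On every Hadamard manifold we therefore have
\begin{equation}\label{master}
E_{n+1}\le E_n-\mu W_n-\theta\epsilon S+(1+k-\alpha)\Delta_1+\alpha\Delta_2 .
\end{equation}

(a) Here $k>0$, so $S\ge0$ by \eqref{four}. For vectors $X,Y$ and numbers $p,q>0$,
\begin{equation}\label{excess}
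(\|X\|+\|Y\|)^2-\|X+Y\|^2=2\bigl(\|X\|\|Y\|-\langle X,Y\rangle\bigr)\le\frac{\|pX-qY\|^2}{pq}.
\end{equation}
We have $d(y_n,y_{n-1})\le e_n+\theta s_n$. Take $X=\bar B$, $Y=\theta\bar A$, $p=\theta$ and $q=1-\theta$ in \eqref{excess}. By \eqref{aligned},
\[
\Delta_2\le\frac{\theta^3}{1-\theta}W_n .
\]
The symmetry at $x_n$ maps $x_{n-1}$ and $y_{n-1}$ to $\exp_{x_n}A$ and $\exp_{x_n}B$. Hence
\[
d(\exp_{x_n}A,\exp_{x_n}B)=\|\bar A-\bar B\|,
\]
and Proposition \ref{basic}(iv) applies to $A$ and $B$. If $\epsilon\le1$, it gives $\Delta_1\le0$. If $\epsilon>1$, we pass through $\exp_{x_n}B$ to get $d(y_n,z)\le\|\bar B-\theta\bar A\|+(\epsilon-1)\|\bar B\|$. Take $X=\bar B-\theta\bar A$, $Y=(\epsilon-1)\bar B$, $p=1-\theta$ and $q=(1-2\theta)/(\epsilon-1)$ in \eqref{excess}. Then $pX-qY=\theta(\bar B-(1-\theta)\bar A)$, and so
\[
\Delta_1\le\frac{(\epsilon-1)\theta^4}{(1-\theta)(1-2\theta)}W_n .
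\]
In both cases $(1+k-\alpha)\Delta_1+\alpha\Delta_2\le\Gamma W_n$, and (a) follows from \eqref{master}.

(b) Let $U=\exp_{x_n}^{-1}x_{n+1}$. The points $x_n,x_{n-1},y_{n-1},y_n,z,x_{n+1}$ are the images under $\exp_{x_n}$ of
\[
0,\quad-A,\quad-B,\quad\theta A,\quad\epsilon B,\quad U .
\]
By \eqref{res}, $e_{n+1}\le e_n+2s_n$. Together with \eqref{tri}, this shows that all six vectors have norm at most $r$.

Since $\|U-\theta A\|\le e_{n+1}$, identity \eqref{convexid} with $t=1-\theta$ gives $\|U-A\|^2\le W_{n+1}$. By this and \eqref{aligned}, all six vectors lie within $(1+\epsilon)\sqrt{W_n+W_{n+1}}$ of the subspace $\R A$. Any two of them thus span an area of at most $2(1+\epsilon)r\sqrt{W_n+W_{n+1}}$. By Proposition \ref{wedge}, each squared distance between the six points differs from its value in $\T_{x_n}\M$ by at most
\[
\omega=4(1+\epsilon)^2\kappa r^2(W_n+W_{n+1}).
\]
For the pair $x_{n-1},y_{n-1}$, this says that $2|\langle A,B\rangle-\langle\bar A,\bar B\rangle|\le\omega$. Consequently $|\Delta_1|\le(1+\theta\epsilon)\omega$ and $|\Delta_2|\le(1+\theta)\omega$. Computed in $\T_{x_n}\M$, the expression $S$ is a square, whatever the sign of $k$. Distances from $x_n$ are exact, so $S\ge-(m+|k|m+|k|)\omega$. Now (b) follows from \eqref{master}.
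\end{proof}

We now allow the parameters to vary. Assume (A1)--(A3). Choose $\eta>0$ and a closed rectangle $P\subset(0,1)^2$, with $(\alpha,\theta)$ in its interior, on which $\mu\ge3\eta$. If (A4) holds, we choose them so that also $P\subset(0,1)\times(0,1/2)$ and $\mu-\Gamma\ge3\eta$ on $P$. Take $n_0\ge2$ with $(\alpha_n,\theta_n)\in P$ for $n\ge n_0-1$, and put
\[
V_n=E_n-\eta W_n\qquad(n\ge n_0).
\]
Below, $\asymp$ means that each side is at most a constant times the other.

\begin{Lemma}\label{energy}
Assume (A1)--(A3). For $n\ge n_0$,
\begin{equation}\label{equiv}
V_n\asymp s_n^2+s_{n-1}^2\asymp e_n^2+W_n .
\end{equation}
Moreover, there are $c_0>0$ and a summable sequence $\delta_n\ge0$ such that
\begin{equation}\label{descent}
V_{n+1}\le(1+\delta_n)V_n-\eta W_n
\end{equation}
for every $n\ge n_0$ for which one of the following holds:
\begin{enumerate}
\item[(a)] $\M$ is symmetric and (A4) holds;
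\item[(b)] the curvature is at least $-\kappa$ on $\B(x_n,\sqrt{V_n/c_0})$, and $0\le\kappa V_n\le c_0$.
\end{enumerate}
The constants in \eqref{equiv}, $c_0$ and $\{\delta_n\}$ depend only on the parameter sequences.
\end{Lemma}

\begin{proof}
Write $(\alpha',\theta',\epsilon')=(\alpha_{n-1},\theta_{n-1},\epsilon_{n-1})$. By \eqref{Wbounds}, $s_{n-1}\le s_n+\sqrt{W_n}$, so
\[
V_n\ge(1-\theta')s_n^2-2\theta's_n\sqrt{W_n}+\bigl(\epsilon'(1-\theta')-\theta'-\eta\bigr)W_n .
\]
This quadratic form in $(s_n,\sqrt{W_n})$ has determinant $\epsilon'(1-\theta')^2-\theta'-\eta(1-\theta')\ge2\eta$. It is therefore positive definite, uniformly on $P$, and $V_n\asymp s_n^2+W_n$. Now \eqref{equiv} follows from \eqref{Wbounds} and from the bound $|e_n-(1-\theta')s_n|\le\sqrt{W_n}$, which comes from \eqref{aligned}.

Let tildes denote the quantities obtained by performing step $n$ with $(\alpha',\theta')$ in place of $(\alpha_n,\theta_n)$. Lemma \ref{step} applies to this step. In case (b), \eqref{equiv} lets us take $c_0$ so small that, in the notation of that lemma, $r^2\le V_n/c_0$, $\kappa r^2\le1$ and $C\kappa r^2\le\eta$. In both cases we get $\tilde E_{n+1}\le E_n-2\eta W_n+\eta\tilde W_{n+1}$, that is,
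\[
\tilde V_{n+1}\le V_n-\eta W_n .
\]

Put $\beta_n=|\alpha_n-\alpha'|+|\theta_n-\theta'|$. This sequence is summable. We have $d(y_n,\tilde y_n)\le\beta_ns_n$, and Proposition \ref{basic}(ii) gives
\[
d(x_{n+1},\tilde x_{n+1})\le d(y_n,\tilde y_n)+\beta_n\tilde e_{n+1}/\alpha' .
\]
By \eqref{tri}, \eqref{res} and \eqref{equiv}, the numbers $s_n,\tilde s_{n+1},\tilde e_{n+1}$ are $O(\sqrt{V_n})$. Hence $s_{n+1}-\tilde s_{n+1}$ and $e_{n+1}-\tilde e_{n+1}$ are $O(\beta_n\sqrt{V_n})$. Finally, $V_{n+1}$ is a linear combination of $s_{n+1}^2,e_{n+1}^2,s_n^2$ whose coefficients are Lipschitz functions of $(\alpha_n,\theta_n)\in P$. Thus $V_{n+1}-\tilde V_{n+1}=O(\beta_nV_n)$, with constants that depend only on $P$ and $\eta$. This proves \eqref{descent}.
\end{proof}

\begin{Theorem}\label{main}
Assume (A1)--(A3). There is $c>0$, depending only on $\{\alpha_n\}$ and $\{\theta_n\}$, with the following property. Let $\M$ be a Hadamard manifold, let $T\colon\M\to\M$ be nonexpansive with $\fix(T)\ne\emptyset$, and let $\{x_n\}$ be generated by Algorithm \ref{alg}. Suppose that one of the following holds:
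\begin{enumerate}
\item[(a)] $\M$ is symmetric and (A4) holds, the points $x_0,x_1$ being arbitrary.
\item[(b)] $\M$ is symmetric or $\fix(T)$ is bounded, the curvature is at least $-\kappa$ for some $\kappa\ge0$, and
\[
\kappa\bigl(d^2(x_0,x_1)+d^2(x_1,Tx_1)\bigr)\le c .
\]
\end{enumerate}
Then $\sum d^2(x_{n+1},x_n)<\infty$, and $\{x_n\}$ converges to a fixed point of $T$.
\end{Theorem}

\begin{proof}
In both cases the curvature has a lower bound $-\kappa$. Fix $v\in\fix(T)$.

\emph{Step 1: \eqref{descent} holds for all $n\ge n_0$.}
In case (a), this is Lemma \ref{energy}(a). For case (b), note that by \eqref{tri} and \eqref{res} the quantity $s_n+d(x_n,Tx_n)$ grows by a factor of at most $5$ in each step. Let $\Pi=\prod_{n\ge n_0}(1+\delta_n)$. By \eqref{equiv}, we can choose $c$, in terms of the parameters alone, so that $\kappa\Pi V_{n_0}\le c_0$. Lemma \ref{energy}(b) and induction then give $\kappa V_n\le c_0$ and \eqref{descent} for all $n\ge n_0$.

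It follows in both cases that $\{V_n\}$ converges and $\sum W_n<\infty$.

\emph{Step 2: $V_n\to0$.}
Put $t_n=\theta_n/(1-\theta_{n-1})$ and
\[
q_n=\exp_{x_n}(t_nB_n),\qquad h_n=d(y_n,q_n),\qquad R_n=d(y_n,v).
\]
By \eqref{aligned}, $\|\theta_nA_n-t_nB_n\|\le t_n\sqrt{W_n}$. The vectors $A_n,B_n$ are bounded by \eqref{equiv}. By Rauch's theorem, the maps $\exp_x$ are Lipschitz on balls of a fixed radius, uniformly in $x$. Hence $\sum h_n^2<\infty$. The Cauchy-Schwarz inequality, applied to the tails of the series, gives $\sum_{n\le N}h_n=o(\sqrt N)$.

By (A3), $\lim t_n=\theta/(1-\theta)<\epsilon$. So for large $n$ the point $q_n$ lies on the geodesic from $y_{n-1}$ to $Ty_{n-1}$. Proposition \ref{basic}(i) gives
\[
d^2(q_n,v)\le R_{n-1}^2-(1+t_n)(\epsilon_{n-1}-t_n)e_n^2\le R_{n-1}^2-c_1e_n^2
\]
with some $c_1>0$. Thus $R_n\le R_{n-1}+h_n$, and so $\max_{n\le N}R_n=o(\sqrt N)$. Also
\[
c_1e_n^2\le R_{n-1}^2-R_n^2+2R_{n-1}h_n+h_n^2 .
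\]
Summation yields $\sum_{n\le N}e_n^2=o(N)$. By \eqref{equiv}, $\sum_{n_0\le n\le N}V_n=o(N)$. Since $\{V_n\}$ converges, its limit is $0$. In particular $s_n$, $e_n$ and $d(x_n,Tx_n)$ tend to $0$.

\emph{Step 3: if $\M$ is symmetric, then $\{x_n\}$ is bounded.}
Write $Q=Q_{x_n}$. By Step 2 and Proposition \ref{harnack},
\[
H_n\le\bigl(\theta(1+\theta)+o(1)\bigr)Q(A_n),\qquad G_n\ge\bigl(\epsilon-o(1)\bigr)Q(B_n).
\]
Since $\sqrt Q$ is a norm, \eqref{hess} and \eqref{aligned} give, for each $\tau>0$,
\[
(1-\theta_{n-1})^2Q(A_n)\le(1+\tau)Q(B_n)+(1+\tau^{-1})\bigl(1+\sqrt{\kappa\phi_n}\bigr)W_n .
\]
By (A3), we can choose $\tau$ with $(1+\tau)\theta(1+\theta)<\epsilon(1-\theta)^2$. Then, for some $C_1$ and all large $n$,
\[
H_n\le G_n+C_1(1+\phi_n)W_n .
\]
Put $\Psi_n=\phi_n-\theta_n\phi_{n-1}+G_n$. By \eqref{balance} and (A1), there is $n_1$ such that
\[
\Psi_{n+1}\le\Psi_n+C_1(1+\phi_n)W_n\qquad(n\ge n_1).
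\]
Increase $n_1$ so that $C_1\sum_{n\ge n_1}W_n\le(1-\theta)/2$, and let $M_N=\max_{n_1\le n\le N}\phi_n$. For $n_1<n\le N$,
\[
\phi_n\le\theta\phi_{n-1}+\Psi_n\le\theta M_N+\Psi_{n_1}+\tfrac{1-\theta}2(1+M_N).
\]
Therefore $M_N\le\max\{\phi_{n_1},\,1+2\Psi_{n_1}/(1-\theta)\}$ for every $N$.

\emph{Step 4: if $\fix(T)$ is bounded, then $\{x_n\}$ is bounded.}
Suppose not, and fix $\rho>0$. For infinitely many $n$ we have $R=d(x_n,v)>\rho$. For these $n$, put $t=\rho/R$, $p_n=\gamma(v,x_n;t)$ and $r_n=d(x_n,Tx_n)$. Then $d(Tp_n,v)\le\rho$ and $d(Tp_n,x_n)\le R-\rho+r_n$. By Proposition \ref{basic}(i),
\[
d^2(p_n,Tp_n)\le(1-t)\rho^2+t(R-\rho+r_n)^2-t(1-t)R^2\le2\rho r_n+r_n^2\to0 .
\]
A cluster point of $\{p_n\}$ is thus a fixed point at distance $\rho$ from $v$. Since $\rho$ is arbitrary, $\fix(T)$ is unbounded, a contradiction.

In all cases $\{x_n\}$ is bounded and $s_n\to0$. Proposition \ref{local}(ii) completes the proof.
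\end{proof}

The same energy gives a rate for the last iterate. No symmetry or global curvature bound is needed here.

\begin{Theorem}\label{rate}
Let $\M$ be any Hadamard manifold and assume (A1)--(A3). If the sequence generated by Algorithm \ref{alg} converges, as it does in Theorem \ref{main}, then
\[
d(x_n,Tx_n)=o(1/\sqrt n)\qquad\text{and}\qquad d(x_n,x_{n-1})=o(1/\sqrt n).
\]
\end{Theorem}

\begin{proof}
By Proposition \ref{local}(ii) and \eqref{equiv}, $\sum V_n<\infty$. The curvature is bounded below on the $1$-neighbourhood of the orbit, so Lemma \ref{energy}(b) applies for all large $n$. With $\Pi$ as above, $V_n\le\Pi V_j$ whenever $j$ is large and $n\ge j$. Hence
\[
nV_n\le2\Pi\sum_{n/2\le j\le n}V_j\to0 .
\]
The claims follow from \eqref{equiv} and \eqref{res}.
\end{proof}

\begin{Remark}
Take constant parameters satisfying (A3). The smallness in Theorem \ref{main}(b) can always be reached by ordinary Mann steps $w_{j+1}=\gamma(w_j,Tw_j;1/2)$. Their residuals are nonincreasing, and Proposition \ref{basic}(i) gives $d^2(w_j,Tw_j)\le4d^2(w_1,v)/j$. So $x_0=x_1=w_j$ is admissible once $j\ge4\kappa d^2(w_1,v)/c$.

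On an arbitrary Hadamard manifold, one can use restarts. Run Algorithm \ref{alg} from $x_0=x_1=w_j$, and start again from $w_{j+1}$ if $d^2(x_n,w_j)+\sum_{i\le n}s_i^2$ ever exceeds $1$. The sequence $\{w_j\}$ is Fej\'er monotone with vanishing residual, so it converges to a fixed point. By Proposition \ref{local}(i), there are finitely many restarts. By Proposition \ref{local}(ii), the last run converges, and Theorem \ref{rate} applies to it.
\end{Remark}

We return to problem \eqref{problem}. For $\lambda>0$, let $\prox_{\lambda f}(x)$ be the minimizer of $f+d^2(x,\cdot)/(2\lambda)$. This operator is nonexpansive \cite{Bacak}. The reflection $R_{\lambda f}(x)$ is the point for which $\prox_{\lambda f}(x)$ is the midpoint of $x$ and $R_{\lambda f}(x)$. The inertial Douglas-Rachford method is Algorithm \ref{alg} with $T=R_{\lambda f}R_{\lambda g}$. As in \cite{BPS,SSG}, nonexpansivity of this operator is a hypothesis.

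\begin{Theorem}
Let $T=R_{\lambda f}R_{\lambda g}$ satisfy the hypotheses of Theorem \ref{main}. Then $u_n=\prox_{\lambda g}(x_n)$ converges to a solution of \eqref{problem}, and
\[
d\bigl(u_n,\prox_{\lambda f}(R_{\lambda g}x_n)\bigr)=o(1/\sqrt n).
\]
\end{Theorem}

\begin{proof}
By Theorem \ref{main}, $x_n\to v\in\fix(T)$, so $u_n\to u=\prox_{\lambda g}(v)$. Put $w=R_{\lambda g}v$. Since $R_{\lambda f}w=v$, the midpoint $u$ of $v$ and $w$ also equals $\prox_{\lambda f}(w)$. The opposite vectors $\lambda^{-1}\exp_u^{-1}v$ and $\lambda^{-1}\exp_u^{-1}w$ are then subgradients at $u$ of $g$ and $f$, respectively. Thus $u$ minimizes $f+g$. By Proposition \ref{basic}(ii), the displayed distance is at most $\frac12d(x_n,Tx_n)$, and Theorem \ref{rate} applies.
\end{proof}

\section{Counterexamples}

We first check that the bound in (A3) cannot be increased, even in the plane. All our orbits run through roots of unity, a device used for the heavy-ball method by Goujaud et al.\ \cite{GTD}. In this section $\alpha_n\equiv\alpha$, $\theta_n\equiv\theta$, $\xi=e^{2\pi i/N}$ and $s=|\xi-1|$.

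\begin{Example}
Let $\M=\mathbb C$, $y=1+\theta(1-\xi^{-1})$ and $z=\xi+\epsilon(\xi-y)$. For $Tx=(z/y)x$, the sequence $x_n=\xi^n$ is an orbit of Algorithm \ref{alg}. We have
\[
|y|^2=1+\theta(1+\theta)s^2,\qquad 1=(1-\alpha)|y|^2+\alpha|z|^2-\epsilon|\xi-y|^2 .
\]
Hence $\alpha(|z|^2-|y|^2)=(\mu(\alpha,\theta)+o(1))s^2$ as $N\to\infty$. If $\mu(\alpha,\theta)<0$, then $T$ is a strict contraction for large $N$, yet the orbit does not converge.
\end{Example}

On a general Hadamard manifold, a small patch of curvature can deflect the extrapolation outwards without touching the geodesics used for averaging. This produces cycles for all parameters.

\begin{Theorem}\label{cycle}
Let $\alpha,\theta\in(0,1)$ be arbitrary.
\begin{enumerate}
\item[(i)] There are a smooth Hadamard surface $\M$, flat outside a compact set, and a strict contraction $T\colon\M\to\M$ for which Algorithm \ref{alg} has a nonconstant periodic orbit.
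\item[(ii)] There is a strict contraction of $\M\times\R$ for which Algorithm \ref{alg} has an orbit with equal initial points that does not converge and whose residuals are bounded away from zero.
\end{enumerate}
\end{Theorem}

\begin{proof}
(i) \emph{The planar configuration.} For a small $\delta\ge0$, put
\[
u=\frac{1-\xi^{-1}}s,\qquad p=1+\frac{\theta s}2u,\qquad
y=p+\Bigl(\frac{\theta s}2-2\delta\Bigr)ue^{-i\pi/4},\qquad z=\xi+\epsilon(\xi-y).
\]
The point $p$ lies on the extension of a chord of the unit circle, so $|p|>1$. For $\delta=0$ and $N\to\infty$, we have $u\to i$ and
\[
\xi=1+is+o(s),\qquad p=1+\frac{i\theta s}2+o(s),\qquad
y=1+\frac{\theta s}2\bigl(i+e^{i\pi/4}\bigr)+o(s).
\]
In particular $|z|=1-\epsilon\theta s/(2\sqrt2)+o(s)$. Fix $N$ so large that
\begin{equation}\label{config}
0<\arg p<\arg y<\arg\xi,\qquad |z|<1<|y| .
\end{equation}
These inequalities persist for small $\delta>0$.

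Let $\mathbb D$ be the closed unit disc, and consider the $N$ rays $\{t\xi^jp:t\ge1\}$. By \eqref{config}, the sets $\mathbb D$, $[0,y]$ and $[y,z]=[y,\xi]\cup[\xi,z]$ miss these rays. The broken line $[\xi^{-1},p]\cup[p,y]$ meets them only at $p$.

\emph{The surface.} Cut the plane along the rays, and glue into each cut an infinite Euclidean sector of angle $\pi/2$. The result is homeomorphic to the plane. It is flat except at the cone points $\xi^jp$, near which the metric is $dr^2+(5r/4)^2d\varphi^2$ with $\varphi\in\R/2\pi\mathbb Z$.

Take $\delta>0$ so small that the discs $\{r\le7\delta\}$ about the cone points are pairwise disjoint and miss $\mathbb D\cup[0,y]\cup[y,z]$, and that the broken line meets only the disc about $p$. Let $F$ be the convolution of $\max\{t,\frac54(t-\delta)\}$ with a smooth even probability density supported in $[-\delta/2,\delta/2]$. Then $F$ is smooth and convex, $F(t)=t$ for $t\le9\delta/2$, and $F(t)=\frac54(t-\delta)$ for $t\ge11\delta/2$. Replace each disc $\{r\le5\delta\}$ by the disc $\{t\le6\delta\}$ with metric $dt^2+F(t)^2d\varphi^2$, glued by $t=r+\delta$.

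The resulting surface $\M$ is smooth, complete and simply connected. Its curvature is $-F''/F\le0$ in the new discs and zero elsewhere. So $\M$ is a Hadamard surface, and multiplication by $\xi$ extends to an isometry of it. We keep complex coordinates on the unchanged part of the plane. Straight segments in that part are geodesics, and hence they are the unique geodesics between their endpoints.

\emph{The extrapolation.} Follow the geodesic from $\xi^{-1}$ through $1$. At distance $\theta s/2-5\delta$ beyond $1$, it enters the disc at $p$ radially. It crosses this disc along a diameter of length $12\delta$, and $\varphi$ changes by $\pi$. In the cone, the outgoing ray therefore makes the angle $5\pi/4$ with the incoming ray, which has direction $-u$ as seen from $p$.

Measure this angle clockwise, on the side facing the origin. On that side the cut is reached only after an angle close to $3\pi/2$. So the geodesic leaves in the original plane, in the direction $-ue^{-5\pi i/4}=ue^{-i\pi/4}$. After a further length $\theta s/2-7\delta$ it reaches $y$. The three lengths add up to $\theta s$, and thus
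\[
\exp_1(-\theta\exp_1^{-1}\xi^{-1})=y .
\]

\emph{The operator.} Identify $\T_0\M$ with $\mathbb C$. Let $P_{\mathbb D}$ be the Euclidean projection onto $\mathbb D$, and define
\[
Tx=P_{\mathbb D}\Bigl(\frac zy\exp_0^{-1}x\Bigr)\in\mathbb D\subset\M .
\]
The maps $\exp_0^{-1}$ and $P_{\mathbb D}$ are $1$-Lipschitz, and so is the inclusion of $\mathbb D$ in $\M$. Hence $T$ has Lipschitz constant at most $q=|z|/|y|<1$, and $T0=0$. Since $[0,\xi^ny]$ is a geodesic, $T(\xi^ny)=\xi^nz$.

If $x_{n-1}=\xi^{n-1}$ and $x_n=\xi^n$, it follows that $y_n=\xi^ny$ and
\[
x_{n+1}=\xi^n\bigl((1-\alpha)y+\alpha z\bigr)=\xi^{n+1}.
\]
So $x_n=\xi^n$ is an orbit.

(ii) Put $w=\exp_\xi(\alpha^{-1}\exp_\xi^{-1}\xi^2)$ and $\varsigma=\sqrt{1-\alpha+\alpha\theta^2}<1$. Let $\chi\colon\R\to[0,1]$ be Lipschitz, with $\chi=0$ on $(-\infty,\varsigma]$ and $\chi(1)=1$. For $\Lambda>0$, define
\[
\widehat T(x,t)=\bigl(\gamma(Tx,w;\chi(t/\Lambda)),\,0\bigr).
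\]
Since $T$ has bounded range, Proposition \ref{basic}(ii) gives
\[
d\bigl(\widehat T(x,t),\widehat T(x',t')\bigr)\le q\,d(x,x')+C|t-t'|/\Lambda,
\]
with $C$ independent of $\Lambda$. For large $\Lambda$, the map $\widehat T$ is thus a strict contraction, with fixed point $(0,0)$.

Take both initial points equal to $(\xi,\Lambda)$. The real coordinates of the orbit satisfy $\tau_n=t_n+\theta(t_n-t_{n-1})$ and $t_{n+1}=(1-\alpha)\tau_n$. Expanding the square, we find
\[
J_n:=\alpha(1-\alpha)\tau_n^2+(t_{n+1}-t_n)^2=\alpha t_n^2+(1-\alpha)\theta^2(t_n-t_{n-1})^2 .
\]
This shows that $J_{n+1}\le J_n$ and $J_2=\alpha(1-\alpha)\varsigma^2\Lambda^2$. So $|\tau_n|\le\varsigma\Lambda$ for $n\ge2$, while $\tau_1=\Lambda$. The first step therefore moves the $\M$-coordinate from $\xi$ to $\gamma(\xi,w;\alpha)=\xi^2$. Afterwards this coordinate follows the cycle of (i).

The orbit stays at distance at least $1$ from the fixed point. Since $\widehat T$ is a strict contraction, its residuals are bounded away from zero.
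\end{proof}

\begin{Remark}
Rescaling the metric does not change the orbits. So the curvature in Theorem \ref{cycle} can be taken in $[-\kappa,0]$ for any $\kappa>0$. The fixed point set is a single point, and hence the scale-invariant smallness condition in Theorem \ref{main}(b) cannot be omitted.
\end{Remark}

\section{Applications}

Let $C,C_1,\dots,C_N$ be nonempty, closed and geodesically convex subsets of $\M$, with $C$ compact. The generalized Heron problem of \cite{SSG} is to minimize
\[
\Phi(x)=\sum_{k=1}^Nd(x,C_k)\qquad\text{over }x\in C .
\]
Standard Moreau smoothing leads to an operator that is nonexpansive without any hypothesis on reflections. For $\lambda>0$, put
\begin{equation}\label{heron}
p_k=\prox_{\lambda d(\cdot,C_k)},\qquad Tx=\amin_{u\in C}\sum_{k=1}^Nd^2(u,p_k(x)).
\end{equation}

\begin{Corollary}
Let $\M$ be symmetric, assume (A1), (A2) and (A4), and let $T$ be given by \eqref{heron}. From any initial points, Algorithm \ref{alg} converges to a point $v\in C$ with $\Phi(v)\le\min_C\Phi+N\lambda/2$, and $d(x_n,Tx_n)=o(1/\sqrt n)$.
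\end{Corollary}

\begin{proof}
The point $(Tx,\dots,Tx)$ is the projection of $(p_1(x),\dots,p_N(x))$ onto the closed convex set $\{(u,\dots,u):u\in C\}$ of $\M^N$. Projections and proximal operators are nonexpansive, so $T$ is nonexpansive.

On $C\times\M^N$, consider the convex function
\[
J(x,\mathbf u)=\sum_{k=1}^N\Bigl(d(u_k,C_k)+\frac1{2\lambda}d^2(x,u_k)\Bigr).
\]
Its coupling term is differentiable, so its directional derivative is the sum of those in $x$ and in $\mathbf u$. A point that is optimal in each of these two blocks is therefore a minimizer. It follows that $\fix(T)$ is the set of minimizers over $C$ of the continuous function $\Phi_\lambda=\min_{\mathbf u}J(\cdot,\mathbf u)$. This set is nonempty because $C$ is compact.

Each $d(\cdot,C_k)$ is $1$-Lipschitz, so $\Phi-N\lambda/2\le\Phi_\lambda\le\Phi$. Now apply Theorems \ref{main}(a) and \ref{rate}.
\end{proof}

\section{Conclusion}

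No positive constant inertia guarantees convergence of the inertial Mann method on all Hadamard manifolds. On symmetric Hadamard manifolds, an explicit bound independent of the curvature guarantees convergence from every starting pair, with last-iterate residual $o(1/\sqrt n)$. The full Euclidean range is available once the initial residual and step are small relative to the curvature.

Three questions remain open. We do not know whether (A3) alone gives convergence from arbitrary initial points on symmetric spaces; the gap between (A3) and (A4) includes part of the range \eqref{ssg} when $\alpha<5-2\sqrt5$. We also do not know whether Theorem \ref{main} needs the bounded variation in (A2), or whether Theorem \ref{main}(b) needs $\fix(T)$ to be bounded on nonsymmetric manifolds.

\appendix

\section{Proof of Proposition \ref{wedge}}\label{appA}

The lower bound is Proposition \ref{basic}(iii). If $U$ and $V$ are linearly dependent or $\kappa=0$, the upper bound is immediate. Otherwise put $X(t)=(1-t)U+tV$ and $Y=V-U$, and let $Y^\perp(t)$ be the component of $Y$ orthogonal to $X(t)$. Then $\|X(t)\|\,\|Y^\perp(t)\|=\|U\wedge V\|$.

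Let $\varrho=\sqrt\kappa\|X(t)\|\le1$, so that $\sinh^2\varrho/\varrho^2-1\le\varrho^2$. The Gauss lemma and Rauch's comparison theorem \cite{Sakai} give
\[
\Bigl\|\frac d{dt}\exp_xX(t)\Bigr\|^2\le\|Y\|^2+\Bigl(\frac{\sinh^2\varrho}{\varrho^2}-1\Bigr)\|Y^\perp(t)\|^2\le\|U-V\|^2+\kappa\|U\wedge V\|^2 .
\]
The distance from $\exp_xU$ to $\exp_xV$ is at most the length of this curve. \qed

\section{Proof of Proposition \ref{harnack}}\label{appB}

Let $\sigma(t)=\exp_xtU$ and $q(t)=Q_{\sigma(t)}(\sigma'(t))$. By \eqref{taylor}, it suffices to show that
\begin{equation}\label{third}
|q'(t)|\le C_\M\|U\|\,q(t).
\end{equation}
We use the standard structure theory of symmetric spaces \cite[Chapters IV--V]{Helgason}. The manifold $\M$ is a product of a Euclidean space and finitely many irreducible symmetric spaces of noncompact type. The function $q$ is additive over the factors, and the Euclidean factor contributes a constant. So we may assume that $\M$ is irreducible of noncompact type.

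Let $\mathfrak g=\mathfrak k\oplus\mathfrak p$ be the Cartan decomposition at $x$, with $\mathfrak p=\T_x\M$. The metric on $\mathfrak p$ is a multiple of the Killing form. It extends to an inner product on $\mathfrak g$ for which $\ad Z$ is self-adjoint for every $Z\in\mathfrak p$. The Jacobi operator of $Z$ is $-(\ad Z)^2|_{\mathfrak p}$. Choose $C_0$ with $\|[X,Y]\|\le C_0\|X\|\|Y\|$ on $\mathfrak g$.

Identify $\T_{\sigma(t)}\M$ with $\mathfrak p$ by parallel transport. This preserves the curvature tensor and turns $\sigma'(t)$ into $U$. Let $Z(t)=-\exp_{\sigma(t)}^{-1}v$, the gradient of $\frac12d^2(\cdot,v)$ at $\sigma(t)$. Along the geodesic from $v$ to $\sigma(t)$, parametrized on $[0,1]$, the Jacobi equation in a parallel frame is $J''=(\ad Z)^2J$. If $J(0)=0$, then $J'(1)=h(\ad Z)J(1)$, where $h(\lambda)=\lambda\coth\lambda$ and $h(0)=1$. So the Hessian operator is $h(\ad Z)$, and
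\[
Z'=h(\ad Z)U,\qquad q=\langle h(\ad Z)U,U\rangle .
\]

Fix $t$. Write $U=\sum_\lambda U_\lambda$ according to the orthogonal eigenspaces $\mathfrak g_\lambda$ of $\ad Z(t)$, with $U_\lambda=0$ if $\lambda$ is not an eigenvalue. Then $q=\sum_\lambda h(\lambda)\|U_\lambda\|^2$. The Jacobi identity gives $[\mathfrak g_\lambda,\mathfrak g_\nu]\subset\mathfrak g_{\lambda+\nu}$.

At a self-adjoint operator with spectral projections $P_\lambda$, the derivative of $h$ in a self-adjoint direction $Y$ is $\sum_{\lambda,\nu}h[\lambda,\nu]P_\lambda YP_\nu$, where $h[\lambda,\nu]$ is the first divided difference \cite[Theorem V.3.3]{Bhatia}. With $Y=\ad Z'$, this yields
\[
q'=\sum_{\lambda,\nu}h[\lambda,\nu]\,h(\lambda-\nu)\,\bigl\langle[U_{\lambda-\nu},U_\nu],U_\lambda\bigr\rangle .
\]
Since $|h'|\le1$ and $h(\nu)\ge|\nu|$, we have $|h[\lambda,\nu]|\le1$ and $h(\lambda-\nu)\le h(\lambda)+h(\nu)$. Each term is therefore at most
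\[
C_0\sqrt{h(\lambda-\nu)}\,\|U_{\lambda-\nu}\|\,\Bigl(\sqrt{h(\lambda)}+\sqrt{h(\nu)}\Bigr)\|U_\lambda\|\|U_\nu\|\le2C_0\|U\|\,q
\]
in absolute value. There are at most $(\dim\mathfrak g)^2$ terms, which proves \eqref{third}. \qed

\end{document}
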